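# Following the Leader: A Short Proof of the Oracle Risk Bound for the Sparse Log-Bivariate Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse log-bivariate density classifier (SLB) is a linear SVM whose features are estimated univariate and bivariate log-densities. Tenzer, Moscovich, Dorn, Nadler and Spiegelman bounded the gap between its hinge risk and that of an oracle that knows the densities. Their proof rests on Rademacher complexity. We prove the same bound, with the same assumptions and constants, from one observation: if a new sample changes the empirical risk minimizer, then it increases the margin on that sample. Summing this inequality over the sample replaces symmetrization and the contraction lemma. The Cauchy–Schwarz and Markov inequalities then give the bound with probability tending to one. Using the bounded differences inequality instead of Markov's makes the failure probability polynomially small.

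## 1. Introduction

Suppose that a label $y\in\{-1,+1\}$ is to be predicted from a vector $x\in\Omega\subseteq\mathbb R^d$. When each class follows a tree-structured graphical model, the log likelihood ratio is linear in the logarithms of the one- and two-dimensional marginal densities. This led Tenzer et al. (2020) to estimate these marginals and train a linear SVM on their logarithms, extending a univariate construction of Fan et al. (2016). Their main theorem bounds the risk of the resulting classifier, SLB, in terms of the best risk attainable with the exact densities.

The density estimates are easy to handle, since the hinge loss is Lipschitz. The difficulty is to show that a norm-constrained SVM does not overfit, at a rate that involves the dimension only through the norm of the features. For this, the original proof appeals twice to a uniform generalization bound. One appeal can be saved by conditioning on the density estimates. The remaining one still rests on four steps: bounded differences, symmetrization with a ghost sample and random signs, the contraction lemma, and an estimate of the Rademacher complexity of a ball.

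Here we replace the last three steps by a single telescoping sum, and make the first optional. We reveal the samples one at a time and follow the empirical risk minimizer among the *bad* coefficient vectors, those whose risk is too large. When a new sample moves this minimizer, the loss on that sample drops. As the hinge loss is monotone and 1-Lipschitz, the drop is at most the gain in margin, *with no absolute value*. Margins are linear, so the expected gains telescope, up to the fluctuations of a sample mean. Hence even the best-fitting bad vector has a large empirical risk, and the SVM is unlikely to select it.

Section 2 reviews related arguments and Section 3 defines the classifier. Section 4 states two lemmas and the theorem, and Section 5 discusses their scope. Complete proofs are given in Appendix A.

## 2. Background

We first recall the standard approach, and then the sources of the ideas that we use instead.

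### 2.1 Rademacher Bounds

For features of norm at most $\rho$, Theorem 26.12 of Shalev-Shwartz and Ben-David (2014) gives the following. With probability at least $1-\delta$ over $n$ samples, the hinge risk of every $w$ with $\|w\|\le B$ exceeds its empirical risk by at most

$$
\frac{2B\rho}{\sqrt n}+(1+B\rho)\sqrt{\frac{2\ln(2/\delta)}{n}}. \tag{1}
$$

This is the result invoked by Tenzer et al. We quote it only for comparison. It combines the framework of Bartlett and Mendelson (2002) with the contraction principle of Ledoux and Talagrand (1991). Recent expositions of the SVM, such as Bandeira et al. (2026), also proceed by contraction. Wu and Yang (2026) avoid symmetrization for general losses, using chaining and metric entropy instead.

### 2.2 Leaders and Leave-One-Out Arguments

Comparing the minimizers obtained with and without one sample is a classical idea (Vapnik and Chervonenkis, 1974). It gives short proofs for the hard-margin SVM, recently revisited by Raginsky and Recht (2026), and for strongly convex objectives (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). In our setting the data need not be separable, the objective is not strongly convex, and its minimizer need not be unique.

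We take from this literature the use of exchangeability, and we borrow three further ideas. Summing the losses of successive minimizers is the "be the leader" argument of Kalai and Vempala (2005). Agarwal et al. (2019) and Suggala and Netrapalli (2020) used monotonicity to remove absolute values from a stability bound, for leaders perturbed by a random linear term. Minimizing the empirical risk over a superlevel set of the risk appears in the notion of nontrivial consistency (Vapnik, 1995, Chapter 2).

The rate that we obtain is well known. Our contribution is its derivation from the margin inequality, Eq. (4) below, which we have not seen used in this way.

## 3. The Sparse Log-Bivariate Density Classifier

We work in the setting of Section 4 of Tenzer et al. (2020), following the arXiv version. An i.i.d. sample is divided into two parts, $D_0$ and $D_1$, of sizes $n_0$ and $n_1$. The first part yields estimates $\widehat p_y(x_i,x_j)$ of the class-conditional marginals $p_y(x_i,x_j)$, where $i=j$ denotes a univariate marginal. The oracle and estimated feature maps are

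$$
T_o(x)=\big(\log p_y(x_i,x_j)\big)_{y,\ i\le j},
\qquad
\widehat T(x)=\big(\log \widehat p_y(x_i,x_j)\big)_{y,\ i\le j}.
$$

Both take values in $\mathbb R^{d(d+1)}$. An additional coordinate for the intercept is treated in Remark 2.

Let $\phi(r)=\max\{0,1-r\}$ be the hinge loss. The risk and empirical risk of $w$ with a feature map $T$ are

$$
R_\phi(w,T)=\mathbb E_{(x,y)}\,\phi\big(y\,w^\top T(x)\big),
\qquad
\widehat R_\phi(w,T)=\frac1{n_1}\sum_{(x,y)\in D_1}\phi\big(y\,w^\top T(x)\big).
$$

All norms are Euclidean. Given $B>0$, the SLB and oracle coefficient vectors are any minimizers

$$
\widehat w\in\operatorname*{argmin}_{\|w\|\le B}\widehat R_\phi(w,\widehat T),
\qquad
w_\phi\in\operatorname*{argmin}_{\|w\|\le B}R_\phi(w,T_o).
$$

## 4. Theoretical Analysis

Given $D_0$, the vectors $y\widehat T(x)$ for $(x,y)\in D_1$ are i.i.d. We therefore start with an SVM on fixed features, and then return to SLB.

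### 4.1 The SVM with a Fixed Feature Map

Let $z_1,\dots,z_n$ be i.i.d. vectors in $\mathbb R^m$ with $\|z_i\|\le\rho$, where $\rho>0$. Write

$$
R(w)=\mathbb E\,\phi(w^\top z_1),
\qquad
\widehat R(w)=\frac1n\sum_{i=1}^n\phi(w^\top z_i),
\qquad
s=\frac{2B\rho}{\sqrt n}.
$$

The first lemma is the core of the argument. The set in it need not be convex.

**Lemma 1.** *For every nonempty compact set $K\subseteq\{w:\|w\|\le B\}$,*

$$
\mathbb E\min_{w\in K}\widehat R(w)\ \ge\ \min_{w\in K}R(w)-s.
$$

Taking $K$ to be the set of bad vectors gives a risk bound.

**Lemma 2.** *Fix $t>0$ and a vector $u$ with $\|u\|\le B$. With probability at least $1-\delta(t)$, every minimizer $\widehat w$ of $\widehat R$ over $\{\|w\|\le B\}$ satisfies*

$$
R(\widehat w)<R(u)+ts,
\qquad\text{where}\qquad
\delta(t)=\min\Big\{\frac2t,\ e^{-(t-1)_+^2/2}\Big\}.
$$

Either term of the minimum suffices for the main theorem. The first comes from Markov's inequality and the second from bounded differences.

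### 4.2 Comparison with the Oracle Risk

The following assumptions are those of Tenzer et al. "With high probability" (w.h.p.) means with probability tending to one as the sample sizes grow.

**Assumption 1.** On $\Omega$, all the marginals $p_y(x_i,x_j)$ take values in a fixed interval $[p_{\min},p_{\max}]\subset(0,\infty)$. We set $L=\max\{|\log p_{\min}|,|\log p_{\max}|\}$.

**Assumption 2.** For some sequence $U(n_0)\to0$, each triple $y,i,j$ satisfies, w.h.p.,

$$
\sup_{x\in\Omega}\big|\widehat p_y(x_i,x_j)-p_y(x_i,x_j)\big|<U(n_0). \tag{2}
$$

**Assumption 3.** The mean feature error $E(n_0,d)=\mathbb E_x\|\widehat T(x)-T_o(x)\|$ is finite and tends to zero as $n_0\to\infty$.

We can now state their theorem, to which we add an explicit failure probability.

**Theorem 3.** *If Assumptions 1–3 hold, then w.h.p.*

$$
R_\phi(\widehat w,\widehat T)-R_\phi(w_\phi,T_o)
<B\left(E(n_0,d)+\sqrt{d(d+1)\frac{\ln n_1}{n_1}}\,\Big(2L+\frac{2}{p_{\min}}U(n_0)\Big)\right). \tag{3}
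$$

*More precisely, suppose that $n_1\ge2$ and $U(n_0)\le p_{\min}/2$, and set*

$$
a=\frac{2U(n_0)}{p_{\min}},
\qquad
\kappa=\frac{2L+a}{2L+2a}\in\big[\tfrac12,1\big].
$$

*Given any $D_0$ for which Eq. (2) holds for all $y,i,j$, the conditional probability that Eq. (3) fails is at most $\delta(\kappa\sqrt{\ln n_1})$.*

**Remark 1.** Since $\kappa\ge1/2$, this conditional probability tends to zero uniformly in $d$, $B$ and the distribution. For fixed $L>0$ we have $\kappa\to1$, so it is at most $n_1^{-1/2+o(1)}$ as $n_0,n_1\to\infty$. The original theorem does not specify a failure probability. Its proof needs the quantity in Eq. (1) to be at most $B\rho\sqrt{\ln n_1/n_1}$, which forces $\delta\ge n_1^{-\gamma}$ with $\gamma=\frac12\big(\frac{B\rho}{1+B\rho}\big)^2<\frac12$. Thus our proof recovers the polynomial confidence implicit in the original one.

**Remark 2.** Tenzer et al. absorb the intercept into a constant feature, although their norm bounds count only the $d(d+1)$ log-densities. Eq. (3) also holds w.h.p. when the constant feature is counted, provided that $L>0$, as their strict bound $\|T_o(x)\|<\sqrt{d(d+1)}\,L$ presupposes. The proof is the same, with $\rho^2=1+d(d+1)(L+a)^2$ and $\kappa=\sqrt{d(d+1)}\,(2L+a)/(2\rho)$. This $\kappa$ has a positive limit as $n_0\to\infty$.

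## 5. Discussion

Our proof uses only two properties of the hinge loss: it is non-increasing and 1-Lipschitz. It therefore applies without change to the logistic loss, and to non-convex losses such as the ramp loss. The contraction lemma is more general, since it covers non-monotone losses too, but the theorem does not need this generality.

The proof also passes from $\widehat T$ to $T_o$ only once, for the population risk of $w_\phi$. The original proof makes this passage for the empirical risk. There, the Lipschitz argument produces the sample average of $\|\widehat T-T_o\|$ rather than its expectation $E(n_0,d)$, so a further step would be required. This issue does not arise here.

Like the original theorem, Theorem 3 assumes sample splitting and does not cover the screening of variable pairs that SLB performs in practice.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $\mu=\mathbb E z_1$, and choose orthonormal coordinates in which $\mu$ is a non-negative multiple of the first basis vector. For $k=0,\dots,n$, let

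$$
S_k(w)=\sum_{i=1}^k\phi(w^\top z_i),
$$

and let the *leader* $w_k$ be the lexicographically largest minimizer of $S_k$ over $K$.[^1] Then $w_k$ is a symmetric function of $z_1,\dots,z_k$. Since $S_0=0$, the vector $w_0$ maximizes $w^\top\mu$ over $K$.

Suppose that $w_k\ne w_{k-1}$. The order used to break ties is fixed, so $w_k$ can have overtaken $w_{k-1}$ only by having a strictly smaller loss on $z_k$. As $\phi$ is non-increasing, this forces $w_k^\top z_k>w_{k-1}^\top z_k$. As $\phi$ is 1-Lipschitz, it follows that

$$
\phi(w_{k-1}^\top z_k)-\phi(w_k^\top z_k)\ \le\ (w_k-w_{k-1})^\top z_k. \tag{4}
$$

This also holds when $w_k=w_{k-1}$. Combining it with $S_{k-1}(w_{k-1})\le S_{k-1}(w_k)$ gives

$$
S_k(w_k)-S_{k-1}(w_{k-1})
\ \ge\ \phi(w_k^\top z_k)
\ \ge\ \phi(w_{k-1}^\top z_k)+w_{k-1}^\top z_k-w_k^\top z_k. \tag{5}
$$

We take the expectations of the three terms on the right. Since $w_{k-1}$ lies in $K$ and is independent of $z_k$,

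$$
\mathbb E\,\phi(w_{k-1}^\top z_k)\ge\min_K R,
\qquad
\mathbb E\,w_{k-1}^\top z_k=\mathbb E\,w_{k-1}^\top\mu.
$$

The mean $\bar z_k$ of $z_1,\dots,z_k$ satisfies $\mathbb E\|\bar z_k-\mu\|^2\le\rho^2/k$. By the symmetry of $w_k$ and the Cauchy–Schwarz inequality,

$$
\mathbb E\,w_k^\top z_k=\mathbb E\,w_k^\top\bar z_k\le\mathbb E\,w_k^\top\mu+\frac{B\rho}{\sqrt k}.
$$

Summing Eq. (5) over $k$, we obtain

$$
\mathbb E\,S_n(w_n)\ \ge\ n\min_K R+\mathbb E\,(w_0-w_n)^\top\mu-\sum_{k=1}^n\frac{B\rho}{\sqrt k}
\ \ge\ n\min_K R-2B\rho\sqrt n.
$$

Dividing by $n$ proves the lemma. ∎

**Proof of Lemma 2.** Consider the compact set

$$
K=\{w:\ \|w\|\le B,\ R(w)\ge R(u)+ts\}.
$$

If it is empty, there is nothing to prove. Otherwise, let $v$ minimize $R$ over $K$, and put

$$
\Delta=R(v)-R(u)\ge ts,
\qquad
Z=\max_{w\in K}\big(\widehat R(u)-\widehat R(w)\big).
$$

If some empirical minimizer lies in $K$, then $Z\ge0$. On the other hand, Lemma 1 gives $\mathbb EZ\le s-\Delta$. We bound $\Pr(Z\ge0)$ in two alternative ways. Both use the fact that $|\phi(u^\top z_i)-\phi(w^\top z_i)|\le2B\rho$ for all $w\in K$.

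*First bound.* The variable $\xi=\widehat R(u)-\widehat R(v)+\Delta$ has mean zero and variance at most $s^2$, so $\mathbb E|\xi|\le s$. Since $Z+\Delta\ge\xi$, the variable $Z+\Delta+|\xi|$ is non-negative. Its mean is at most $2s$, and it is at least $ts$ when $Z\ge0$. By Markov's inequality, $\Pr(Z\ge0)\le2/t$.

*Second bound.* The bounded differences inequality (McDiarmid, 1989) states that if a function $Z$ of $n$ independent variables changes by at most $c$ when any one of them is replaced, then $\Pr(Z-\mathbb EZ\ge r)\le e^{-2r^2/(nc^2)}$ for all $r\ge0$. Here $c=4B\rho/n$, so $nc^2=4s^2$. For $t\ge1$, taking $r=(t-1)s$ gives $\Pr(Z\ge0)\le e^{-(t-1)^2/2}$. For $t<1$ the claim is trivial. ∎

**Proof of Theorem 3.** Fix $D_0$ such that Eq. (2) holds for all $y,i,j$. On $\Omega$, the true and estimated marginals all lie in $[p_{\min}/2,\infty)$, where the logarithm is $(2/p_{\min})$-Lipschitz. Thus every coordinate of $\widehat T(x)$ has absolute value at most $L+a$. The vectors $z=y\widehat T(x)$, for $(x,y)\in D_1$, are therefore i.i.d. with norm at most $\rho=\sqrt{d(d+1)}\,(L+a)$.

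Apply Lemma 2 with $n=n_1$, $u=w_\phi$ and $t=\kappa\sqrt{\ln n_1}$. With conditional probability at least $1-\delta(t)$,

$$
R_\phi(\widehat w,\widehat T)-R_\phi(w_\phi,\widehat T)
<\frac{2tB\rho}{\sqrt{n_1}}
=B\sqrt{d(d+1)\frac{\ln n_1}{n_1}}\,(2L+a).
$$

Since $\phi$ is 1-Lipschitz,

$$
R_\phi(w_\phi,\widehat T)-R_\phi(w_\phi,T_o)
\le\mathbb E_x\big|w_\phi^\top\big(\widehat T(x)-T_o(x)\big)\big|
\le B\,E(n_0,d).
$$

The sum of these two inequalities is Eq. (3).

Finally, $U(n_0)\le p_{\min}/2$ for all large $n_0$, the $d(d+1)$ events in Eq. (2) hold simultaneously w.h.p., and $\delta(t)\le4/\sqrt{\ln n_1}\to0$. Hence Eq. (3) holds w.h.p. ∎

[^1]: The leader exists by compactness. To see that it is measurable, let $g=S_k-\min_K S_k$. Its first coordinate is $w_k^{(1)}=\lim_{j\to\infty}\max_{w\in K}\big(w^{(1)}-jg(w)\big)$. Now add $|w^{(1)}-w_k^{(1)}|$ to $g$ and repeat for the next coordinate.
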